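\documentclass{article}
\usepackage[left=1.5in, right=1.5in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Expc}[1]{\operatorname{\mathbb{E}}\left[#1\right]}
\newcommand{\Unif}{\mathcal{U}}

\title{A Zero-Message Proof for Nested Dithered Quantization in Distributed Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed training, a server that already holds an estimate of a worker's gradient needs only the low-order part of the quantized gradient. Abdi and Fekri built \emph{Nested Dithered Quantized Stochastic Gradients (NDQSG)} on this principle, and their main theorem gives its failure probability and its mean squared error. The usual proof combines a theorem on the distribution of the dithered quantization error with a modulo identity that carries this error through the decoder. We replace both by one change of variable. The outcome of decoding is periodic in the dither, so it suffices to examine a single period, and \emph{there is a period on which the worker always sends zero}. The theorem is read off from that case. The proof is self-contained and allows arbitrary dependence between the gradient and the server's estimate.
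\end{abstract}

\section{Introduction}
Workers that train a common model compute stochastic gradients (SG) of the same objective, so the gradients that a server has decoded help it predict the next one. The NDQSG scheme of Abdi and Fekri~\cite{AF19} uses this prediction as side information. Their main result, \cite[Thm.~6]{AF19}, bounds the probability of incorrect decoding, gives a condition under which it vanishes, and computes the resulting error. It supports their claim that nesting saves bits at no cost in variance, and it is the subject of this paper.

Earlier analyses of such quantizers fall into two groups. The first uses subtractive dither and follows Zamir, Shamai and Erez~\cite{ZSE02}, whose nested lattice scheme has NDQSG as its scalar case. One isolates the error of the fine quantizer, shows that it is uniform and independent of the input, and carries it through the decoder with the distributive law of the modulo operation. For the uniformity, \cite{AF19} invokes Schuchman's characteristic function criterion~\cite{Sch64}. The more elementary \emph{crypto lemma} \cite[Lemma~1]{EZ04} serves equally well and gives the simplest earlier proof known to us. Concise versions of this argument, for closely related schemes, are in \cite[Lemma~1]{KZ08} and \cite[\S III]{OE13}. The recent scalar analysis in \cite[\S III]{SKSX25} likewise combines a modulo identity with an independence statement.

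The second group uses stochastic rounding. For example, \cite[Lemma~3.1]{MST20} shows that a modulo quantizer is unbiased and has bounded error when the side information is close enough to the input. That lemma concerns a different reconstruction, without shrinkage, and does not give the probability or the exact variance needed here.

\textbf{Our Contributions.}
We prove the theorem by reducing it to the case in which both quantizers at the worker return zero. The proof introduces no quantization error variable, so there is no distribution to determine for it and nothing to carry through the decoder. The underlying ideas are old. Averaging over a period is also the reason why the crypto lemma holds, and the reduction resembles the all-zero codeword assumption for linear codes. Our step is to apply periodicity to the encoder and decoder together, before computing anything. The earlier proof is already short, and Section~\ref{sec:comparison} states exactly what is saved.

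\subsection{Notations}
Vectors in $\mathbb{R}^n$ are written in bold. All operations act on each coordinate separately, so we fix a coordinate and drop its index. We write $\Unif[a,b]$ for the uniform distribution on $[a,b]$ and $\mathbf{1}_C$ for the indicator of an event $C$.

\section{Preliminaries}
\subsection{Dithered Quantization}
The uniform quantizer with step $\Delta>0$ is $Q(x)=\Delta\lfloor x/\Delta+1/2\rfloor$. Directly from this formula,
\begin{equation}
 Q(x+\lambda)=Q(x)+\lambda\quad(\lambda\in\Delta\mathbb{Z}),
 \qquad
 Q(x)=0\iff -\tfrac{\Delta}{2}\le x<\tfrac{\Delta}{2}.
 \label{eqn:rounding}
\end{equation}
A \emph{dither} is a variable $u\sim\Unif[-\Delta/2,\Delta/2]$, known at both ends, which the sender adds before rounding and the receiver subtracts. Ties have probability zero in what follows, so the rule for breaking them is immaterial.

\subsection{Nested Quantization}
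\begin{definition}[Nested Quantizers]
A fine uniform quantizer $Q_1$ and a coarse one $Q_2$ are nested if their steps satisfy $\Delta_2=k\Delta_1$ for an integer $k>1$.
\end{definition}

\section{Distributed Training Using Nested Dithered Quantization}
\subsection{Encoding and Decoding}
Let $g$ be a coordinate of a worker's SG, let $y$ be the server's estimate of it, and put $z=g-y$. In \cite{AF19}, $y$ is the average of the SGs already decoded from other workers. Fix nested quantizers $(Q_1,Q_2)$ and a shrinkage factor $0<\alpha\le1$, and let $u\sim\Unif[-\Delta_1/2,\Delta_1/2]$ be independent of $(g,y)$. The worker sends $s$ and the server outputs $\tilde g$, where
\begin{align}
 \text{worker:}\qquad t&=\alpha g+u, & s&=Q_1(t)-Q_2(t), \label{eqn:encoder}\\
 \text{server:}\qquad r&=s-u-\alpha y, & \tilde g&=y+\alpha\big(r-Q_2(r)\big). \label{eqn:decoder}
\end{align}
Thus the worker removes the center $Q_2(t)$ of its coarse bin, and the server puts back its own guess for that center, $-Q_2(r)$.

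\begin{definition}[Correct Decoding]
Decoding is correct if the worker and the server select the same coarse bin, i.e., on the event $C=\{Q_2(t)+Q_2(r)=0\}$.
\end{definition}

This is the same event as in \cite[App.~E]{AF19}; see Appendix~\ref{app:note}.

\subsection{Failure Probability and Variance}
\begin{theorem}[{\cite[Thm.~6]{AF19}}]
\label{thm:main}
Let $(g,y)$ have any joint distribution with $\Expc{z^2}=\sigma_z^2<\infty$. The scheme \eqref{eqn:encoder}--\eqref{eqn:decoder} has the following properties:
\begin{enumerate}[label=\textup{P\arabic*.}]
\item Decoding is correct with probability exactly $1-p$, where
\begin{equation}
 p=\Pr\left(|\alpha z+u|>\frac{\Delta_2}{2}\right)
 \le\frac{\Delta_1^2}{3\Delta_2^2}+4\alpha^2\frac{\sigma_z^2}{\Delta_2^2}.
 \label{eqn:probability}
\end{equation}
\item If $|z|\le\frac{\Delta_2-\Delta_1}{2\alpha}$ almost surely, then $p=0$.
\item Whenever $p=0$,
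\begin{equation}
 \Expc{(\tilde g-g)^2}=\alpha^2\frac{\Delta_1^2}{12}+(1-\alpha^2)^2\sigma_z^2.
 \label{eqn:variance}
\end{equation}
For every $p$, the right side of \eqref{eqn:variance} is an upper bound on $\Expc{(\tilde g-g)^2\,\mathbf{1}_C}$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}.

\begin{remark}
Equation \eqref{eqn:variance} is the error per coordinate, as in the last line of the proof in \cite{AF19}. The statement there prints $\Expc{\|\tilde{\bm g}-\bm g\|_2^2}$, which is the sum of \eqref{eqn:variance} over the $n$ coordinates and so needs a factor $n$. No independence between coordinates is required.
\end{remark}

When $p=0$, the choice $\alpha=1$ gives the error $\Delta_1^2/12$ of ordinary dithered quantization. So does $\alpha^2=1-\Delta_1^2/(12\sigma_z^2)$, if this is positive. The output depends on $s$ only modulo $\Delta_2$, so $k$ messages suffice, whatever the range of $g$. This is the communication saving established in \cite{AF19}.

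\section{Comparison with Earlier Proofs}
\label{sec:comparison}
The usual proof sets $e=t-Q_1(t)$ and needs two intermediate results:
\begin{enumerate}[label=(\roman*)]
\item $e$ is uniform and independent of $(g,y)$;
\item $r-Q_2(r)=\alpha z-e-Q_2(\alpha z-e)$ for every value of the dither.
\end{enumerate}
It then combines them and takes second moments. Table~\ref{tbl:comparison} lists how these steps are handled.

\begin{table}[h]
\centering
\caption{Steps in the proofs of Thm.~\ref{thm:main}}
\label{tbl:comparison}
\small
\begin{tabular}{l|ccc}
\toprule
Step & \cite{AF19} & Lattice argument & Appendix~\ref{app:proof}\\
\midrule
(i) Law of $e$ & Schuchman's theorem & crypto lemma & not used\\
(ii) Modulo identity & asserted & distributive law & not used\\
Change of period & not used & inside (i) & once\\
Second moments & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

Our proof neither assumes nor derives (i) or (ii). It checks that one shift of the dither leaves the outcome unchanged, and then evaluates the decoder only at $s=0$. There its input is an affine function of a variable that is uniform and independent of the data by construction. The elementary facts behind the lattice argument, namely \eqref{eqn:rounding} and the translation invariance of length, are still used, and the final moment computation is the standard one. The saving is that the two intermediate results, and the step that combines them, become a single substitution.

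\section{Conclusion}
The failure probability and the error of NDQSG can be computed as if the worker always sent zero. This gives the theorem of Abdi and Fekri directly from the definition of rounding, for every shrinkage factor and nesting ratio, and without assuming that the noise $z$ is centered or independent of the side information.

\appendix
\section{Proof of Thm.~\ref{thm:main}}
\label{app:proof}
\textbf{Reduction to the zero message.}
Condition on $(g,y)$ and regard \eqref{eqn:encoder}--\eqref{eqn:decoder} as functions of $u\in\mathbb{R}$. Increase $u$ by $\Delta_1$. By \eqref{eqn:rounding}, $Q_1(t)-u$ is unchanged, while $Q_2(t)$ gains some $\lambda\in\Delta_2\mathbb{Z}$, so $r$ and $Q_2(r)$ both lose $\lambda$. Hence $\tilde g$ and $\mathbf{1}_C$ have period $\Delta_1$ in $u$. A periodic function has the same integral over every period, so their joint distribution is the same for $u$ uniform on \emph{any} interval of length $\Delta_1$.

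We may therefore take $u=-\alpha g-v$, with $v\sim\Unif[-\Delta_1/2,\Delta_1/2]$ drawn independently of $(g,y)$. Then $t=-v$, so almost surely $Q_1(t)=Q_2(t)=s=0$ and $r=\alpha z+v$. Thus
\begin{equation}
 C=\{Q_2(\alpha z+v)=0\},
 \qquad\text{and on $C$,}\quad
 \tilde g-g=\alpha v-(1-\alpha^2)z.
 \label{eqn:zero}
\end{equation}

\textbf{Second moments.}
Now average over $(g,y)$ as well. Since $v$ is centered and independent of $z$,
\begin{equation}
 \Expc{(az+bv)^2}=a^2\sigma_z^2+b^2\Delta_1^2/12\qquad(a,b\in\mathbb{R}).
 \label{eqn:moment}
\end{equation}
By \eqref{eqn:zero}, and because $v$ has a density, decoding fails with probability $\Pr(|\alpha z+v|>\Delta_2/2)=p$. Markov's inequality and \eqref{eqn:moment} bound this by $4(\alpha^2\sigma_z^2+\Delta_1^2/12)/\Delta_2^2$, which is P1. Under the hypothesis of P2, $|\alpha z+v|\le\frac{\Delta_2-\Delta_1}{2}+\frac{\Delta_1}{2}=\frac{\Delta_2}{2}$, so $p=0$. Finally, \eqref{eqn:zero} and \eqref{eqn:moment} give
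\begin{equation*}
 \Expc{(\tilde g-g)^2\,\mathbf{1}_C}
 \le\Expc{\big(\alpha v-(1-\alpha^2)z\big)^2}
 =\alpha^2\frac{\Delta_1^2}{12}+(1-\alpha^2)^2\sigma_z^2,
\end{equation*}
with equality when $\Pr(C)=1$. This is P3. \qed

\section{A Note on the Statement of Thm.~\ref{thm:main}}
\label{app:note}
This note is not part of the proof. It checks that Thm.~\ref{thm:main} has the full content of \cite[Thm.~6]{AF19}, where two phrases admit more than one reading. Both examples use $\alpha=1$, $\Delta_1=1$ and $\Delta_2=3$.

\textbf{Correct decoding.}
The proof in \cite{AF19} takes correct decoding to mean $Q_2(\alpha z-e)=0$, with $e=t-Q_1(t)$. Since $\alpha z-e=r+Q_2(t)$, this is exactly our event $C$, by \eqref{eqn:rounding}. The statement there describes the event informally, as $g$ and $\tilde g$ sharing a coarse bin. Read literally as $Q_2(g)=Q_2(\tilde g)$, the claim would be false. For $g=y=5/4$ we have $p=0$, yet $\tilde g\sim\Unif[3/4,7/4]$ crosses the bin boundary $3/2$ with probability $1/4$.

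\textbf{The variance formula.}
In \cite{AF19}, the formula follows the clause $p=0$, and P3 proves it in that case. For $p>0$ the equality can fail, with or without conditioning on $C$. Let $y=0$ and $z=\pm7/4$ with equal probability. By \eqref{eqn:zero}, $p=3/4$, and given $C$, the error $|\tilde g-g|$ is uniform on $[1/4,1/2]$. Its conditional second moment is $7/48$, whereas the right side of \eqref{eqn:variance} is $1/12$. Outside $C$ the error is at least $5/2$, so the unconditional second moment exceeds $1/12$ as well.

\end{document}
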